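\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\R}{{\mathbf R}}
\newcommand{\setF}{{\mathcal F}}
\newcommand{\setG}{{\mathcal G}}
\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Convex Ensembles Adapt to the Number of Basis Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether learning from a convex hull automatically benefits from a
target that needs only $k$ basis models. Existing bounds for the hull do not
improve with small $k$, and in high dimension they are close to $\sqrt{d/n}$ for
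$n$ examples in $\R^d$. We consider threshold and ReLU units without biases, on
Gaussian or spherical inputs. For every $\epsilon>0$, we show that empirical
risk minimization over the entire hull competes with combinations of $k$ units
at the rate $k^{1+\epsilon}d/n$, up to logarithmic factors. This nearly matches
the rate available to a learner who knows $k$. The units may be arbitrarily close
to each other, their weights may be arbitrarily small, and $k$ may exceed $d$.
Only units that cancel each other need to be separated, so for convex
combinations of ReLUs there is no condition at all. The same rate holds for
arbitrarily wide ReLU networks trained to optimality with weight decay. For
threshold units, we also prove that a greedy algorithm with early stopping, which
is not told $k$, halts after about $k^{1+\epsilon}$ steps and attains this rate.
The main tool is a dimension-free stability inequality, obtained by restricting
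an ensemble to a random subspace of bounded dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning methods build a predictor as a weighted average of simple models.
Taking the weights to be convex removes the need to choose the size of the
ensemble: the convex hull of a class of pseudodimension $p$ can be learned at the
rate $\sqrt{p/n}$, however many models are combined
\citep{lee1996,mannor2003,nguyen2020}. This convenience seems to have a price. If
the target is a combination of $k$ neurons in $\R^d$, a learner who knows $k$ has
about $kd$ parameters to fit, and can achieve the much faster rate $kd/n$ up to
logarithms.

\citet{nguyen2020} reported experiments which suggest that the price may not have
to be paid. Their greedy convex ensembles needed almost no tuning, often stopped
at a small size, and appeared to adapt to the complexity of the task. Their
bounds do not explain this. Neither does the usual theory of sparse regression,
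which needs the basis functions to be far from collinear, whereas neurons form a
continuum. In this paper we prove that such adaptation takes place for threshold
and ReLU units on Gaussian or spherical inputs.

We first establish a stability inequality (Theorem~\ref{thm:stable}). If a convex
ensemble of any size is close in $L_2$ to an ensemble of $k$ units, then its
weight is concentrated near those units. The constant is about $\sqrt k$. It
depends neither on the dimension nor on the distances between units of the same
sign.

Our second result is an oracle inequality with leading constant one
(Theorem~\ref{thm:oracle}). When $\setG_+$ is the class of ReLU units, it says
that the empirical risk minimizer $\hat f$ over the whole convex hull satisfies,
with high probability,
\[
 R(\hat f)\le\inf_{k\ge1}\Big\{\inf_{f\in\conv_k(\setG_+)}R(f)
 +C_\epsilon\,\frac{k^{1+\epsilon}\,d\,\ln^4n}{n}\Big\}.
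\]
Thus the convex constraint alone does nearly as well as model selection over all
widths. It follows that the hull also adapts to an unknown latent dimension. We
complement this with a lower bound of order $kd/n$, and with examples in which
adaptation fails although the pseudodimension is finite.

Finally, we turn to algorithms. For threshold units, a greedy method that refits
its weights converges geometrically until it reaches the statistical error. A
stopping rule that does not involve $k$ then returns an ensemble of size
$k^{1+\epsilon}$, up to logarithms (Theorem~\ref{thm:greedy}). For ReLU networks,
weight decay gives the adaptive rate at every width above $n$
(Theorem~\ref{thm:decay}).

Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:theory}
contains the stability inequality and the error bounds, and
Section~\ref{sec:algo} treats the two algorithms. Section~\ref{sec:conclude}
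lists what remains open. Proofs not given in the text are in the appendix.

\section{Related Work}\label{sec:related}

Error bounds for convex hulls were given by \citet{lee1996} and
\citet{mannor2003} for the quadratic loss, and by \citet{nguyen2020} for Lipschitz
losses. \citet{bach2017} studied hulls of homogeneous neurons, with estimation
errors of order $n^{-1/2}$. \citet{parhi2023} showed that the minimax rate over a
hull of ReLUs is $n^{-(d+3)/(2d+3)}$ up to logarithms. These rates concern the
worst target in the hull, and their exponents approach $1/2$ as $d$ grows. We
obtain exponent one, with linear dependence on $d$, at targets with few units.

Adaptation of this kind is well understood for one input variable. Isotonic
regression adapts to the number of steps \citep{chatterjee2015}. Total variation
denoising and trend filtering adapt to the number of knots, provided that knots
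of opposite signs are separated \citep{guntuboyina2020,ortelli2021}. It need not
persist in higher dimension: multivariate isotonic regression loses the
parametric rate for $d\ge3$ \citep{han2019}. We show that it persists for
one-hidden-layer networks in every dimension.

For continuous dictionaries, fast rates and support recovery are usually derived
from a dual certificate, which is constructed under a separation condition on all
the atoms \citep{candes2013,koltchinskii2014,poon2023}. Positivity can replace
separation for noiseless recovery on a line \citep{schiebinger2018}. For networks,
\citet{akiyama2021} analysed the recovery of a teacher with orthogonal ReLU units
by a regularized wide student. The closest antecedent of our stability inequality
is due to \citet{zhou2021}. They used test functions to show that small
population loss forces student neurons to lie near teacher neurons, with constants
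polynomial in the width and in the inverse of the smallest angle between teacher
neurons. To our knowledge, no earlier bound for these estimators is nearly linear
in $kd$ for general teachers.

Greedy methods over a convex hull have optimization error $O(1/t)$ after $t$ steps
\citep{zhang2003,jaggi2013}. The orthogonal greedy algorithm has a better
polynomial rate, but may leave the hull \citep{siegel2022}. Known geometric rates
depend on the pyramidal width of a polytope \citep{lacoste2015}, on restricted
strong convexity \citep{shalev2010}, or on nondegeneracy of the solution
\citep{flinth2021}. Our one-step argument is related to that of
\citet{shalev2010}, with a transport inequality in place of their assumption.

We borrow several other tools. Spherical harmonics were used to bound the
accuracy of sums of ridge functions by \citet{bourgain1989}. Random projection of
$k$ points to $m$ dimensions with distortion $k^{O(1/m)}$ appears in
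\citet{matousek1990}, and \citet{doss2023} compared atomic measures through their
one-dimensional projections. Projecting the noise away from the span of the active
basis functions is due to \citet{dalalyan2017}, and offset symmetrization is due
to \citet{liang2015}.

\section{Theoretical Analysis}\label{sec:theory}

We observe $n\ge2$ independent copies $(x_i,y_i)$ of a pair $(X,Y)$. The input $X$
is either standard Gaussian in $\R^d$ or uniform on the sphere of radius
$\sqrt d$, where $d\ge2$. We write $\E_n$ for the sample average,
$\|f\|^2=\E f(X)^2$ and $\|f\|_n^2=\E_nf(X)^2$, and $|\cdot|$ for the Euclidean
norm. The risk and the empirical risk are $R(f)=\E L(Y,f(X))$ and
$R_n(f)=\E_nL(Y,f(X))$. Unless stated otherwise, $L$ is the quadratic loss,
$\E\exp(Y^2/B^2)\le2$, and $f^*(x)=\E[Y\mid X=x]$.

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$, and put $\ell=\ln(n/\delta)$. The
positive constants $C,c$ may change from line to line. They may depend on
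$\epsilon$ and $B$, but not on $d,k,n,\delta$ or the ensembles involved.

\medskip\noindent{\bf Basis models}.
Let $\sigma_0(t)=\I(t\ge0)$ and $\sigma_1(t)=\max(t,0)$. Fix $s\in\{0,1\}$ and put
$a=s+\frac12$. A \emph{unit} is a function
\[
 g_\theta(x)=v\,\sigma_s(w^\top x),\qquad\theta=(v,w)\in\{-1,1\}\times S^{d-1}.
\]
The class of all units is $\setG$, and $\setG_+$ consists of those with $v=1$. We
write $\conv$ for the convex hull and $\conv_k$ for convex combinations of $k$
functions. An \emph{ensemble} is a finitely supported nonnegative measure $\mu$ on
the parameters $\theta$. Its total weight is $|\mu|$, and it computes
$f_\mu=\int g_\theta\,d\mu$.

\medskip\noindent{\bf Gap and spread}.
The \emph{twin} of $(v,w)$ is $((-1)^{s+1}v,-w)$. A unit and its twin differ almost
everywhere by a constant if $s=0$, and by a linear function if $s=1$. Let $\nu$ be
a reference ensemble. For $v=\pm1$, let $W_v$ be the set of $w$ such that $(v,w)$
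is an atom of $\nu$ or the twin of an atom, and let $W=W_1\cup W_{-1}$. The
\emph{gap} of $\nu$ is
\[
 \Delta=\min\{1,\dist(W_1,W_{-1})\},
\]
where the distance to the empty set is infinite. A small gap means that the kinks
or jumps of two units nearly cancel. Every ensemble of ReLUs from $\setG_+$ has
$\Delta=1$. For thresholds from $\setG_+$ with directions $w_j$, the gap is
$\min\{1,\min_{i,j}|w_i+w_j|\}$, which equals one if all angles are at most
$120^\circ$. The \emph{spread} of an ensemble $\mu$ around $\nu$ is
\[
 D(\mu)=\int\rho(\theta)^a\,d\mu(\theta),\qquad
 \rho(v,w)=\min\{1,\dist(w,W_v)/\Delta\}.
\]

\subsection{A Stability Perspective}

The convex hull contains ensembles of unlimited size, and this is the source of
its slow worst-case rate. The next theorem shows that these ensembles have little
freedom in the vicinity of a small one.

\begin{thm}\label{thm:stable}
Let $\nu$ have $k$ atoms and gap $\Delta>0$. For every ensemble $\mu$ and every
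$n\ge2$,
\[
 \tfrac16D(\mu)\le|\mu|-|\nu|+\Gamma\|f_\mu-f_\nu\|+\frac{|\mu|}n,
 \qquad\text{where}\quad\Gamma^2=\frac{Ck^{1+\epsilon}\ln n}{\Delta^{2s+1}}.
\]
\end{thm}

In fixed dimension, we prove this with a test function that has a cusp of order
$a$ at each atom. At this order every dyadic scale costs the same amount, and
nearby cusps can merge at no cost. The constants in such a construction grow
quickly with the dimension. We therefore carry it out on a random subspace whose
dimension depends only on $\epsilon$, and then average.

\begin{proof}
Put $h=f_\mu-f_\nu$. Choose an integer $m$ such that $p=m-2\ge6/\epsilon$ and
$q=m/2+s$ is an even integer. Let $A$ be an $m\times d$ matrix of independent
standard Gaussians, and let $\pi w=Aw/|Aw|\in S^{m-1}$. Expectations in this proof
are over $A$, and integrals on $S^{m-1}$ use the uniform probability measure.

\emph{Step 1: distortion.}
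For unit vectors $w\ne w'$, let $K(w,w')$ be the larger of
$|\pi w-\pi w'|/|w-w'|$ and its reciprocal, and put $K(w,w)=1$. On a plane
containing $w$ and $w'$, the map $A$ is an $m\times2$ Gaussian matrix, with
singular values $t_1\ge t_2$. The induced map on angles has derivative between
$t_2/t_1$ and $t_1/t_2$. Hence $K(w,w')\le2(t_1^2+t_2^2)/(t_1t_2)$. The numerator
has all moments, and $t_1t_2$ is a product of independent $\chi_m$ and
$\chi_{m-1}$ variables. Since $p<m-1$, H\"older's inequality gives
$\E K(w,w')^p\le C$.

Let $K_1$ be the largest distortion of a pair in $W$. As $|W|\le2k$, we have
$\E K_1^p\le Ck^2$. By Markov's inequality, there is also a number $K_0=Ck^{1/p}$
such that, for each fixed $w$,
\begin{equation}\label{eq:good}
 \Pr\Big(\max_{w'\in W}K(w,w')>K_0\Big)\le\frac1{16}.
\end{equation}
Set $r=\Delta/(K_0+K_1)\le1$. Then
\begin{equation}\label{eq:r}
 \dist(\pi W_1,\pi W_{-1})\ge r,\qquad\E r^{-2a}\le C\Delta^{-2a}k^{4a/p}.
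\end{equation}

\emph{Step 2: testing on the subspace.}
The operator $\psi\mapsto\int\sigma_s(y^\top z)\psi(z)\,dz$ on $L_2(S^{m-1})$
multiplies spherical harmonics of degree $j$ by a scalar. When $j+s$ is odd, this
scalar has absolute value at least $c(1+j)^{-q}$ \citep[Appendix~D]{bach2017}. Let
$\mathcal L$ be the spherical Laplacian, and put
$N(\eta)=\|\eta\|_2+\|\mathcal L^{q/2}\eta\|_2$. It follows that every smooth
$\eta$ with $\eta(-y)=(-1)^{s+1}\eta(y)$ is the image of some $\psi$ with
$\|\psi\|_2\le CN(\eta)$. By the homogeneity of $\sigma_s$,
\begin{equation}\label{eq:test}
 \Big|\int v|Aw|^s\eta(\pi w)\,d(\mu-\nu)\Big|
 =\Big|\int\psi(z)h(A^\top z)\,dz\Big|\le CN(\eta)H,
\end{equation}
where $H^2=\int h(A^\top z)^2dz$. For each $z$, the vector $A^\top z$ is standard
Gaussian, so $\E H^2=\|h\|^2$. This holds for spherical inputs too, because $h$ is
homogeneous of degree $s$ and $\E|X|^{2s}$ is the same for both input laws.

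\emph{Step 3: a function with cusps.}
Let $J=\lceil2\log_2n\rceil$ and $r_i=2^{-i}r$ for $0\le i\le J$. Consider a set
$Z\subset S^{m-1}$ of at most $2k$ points. Take the indicator of the
$(3r_i/4)$-neighbourhood of $Z$ in $\R^m$, and convolve it with a fixed smooth
radial probability kernel rescaled to radius $r_i/4$. The result $\chi_i$ takes
values in $[0,1]$. It equals one within distance $r_i/2$ of $Z$, and zero at
distance at least $r_i$. Its derivatives of order $j\le q$ are at most
$Cr_i^{-j}$, and its support meets the sphere in measure at most $Ckr_i^{m-1}$.

Let $\eta_Z=\sum_{i=0}^Jc_i\chi_i$, where the $c_i>0$ are defined by
$\sum_{i\ge j}c_i=2^{-aj}$ for $0\le j\le J$. Then $0\le\eta_Z\le1$, and $\eta_Z=1$
on $Z$. If $\dist(y,Z)\ge r_j$, then $1-\eta_Z(y)\ge2^{-aj}$. Since $2^a<3$ and
$2^{-aJ}\le1/n$, we obtain
\begin{equation}\label{eq:cusp}
 1-\eta_Z(y)\ge\tfrac13\min\{1,\dist(y,Z)/r\}^a-1/n.
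\end{equation}
The function $\mathcal L^{q/2}\chi_i$ is supported in the shell
$r_i/2\le\dist(\cdot,Z)\le r_i$, and no point lies in three shells. Using
$c_i\le(r_i/r)^a$ and $m-1-2q=-2a$, we get
\begin{equation}\label{eq:norm}
 N(\eta_Z)^2\le C+C\sum_{i=0}^Jc_i^2\,k\,r_i^{m-1-2q}\le CkJr^{-2a}.
\end{equation}

\emph{Step 4: averaging.}
Take $\eta=\eta_{\pi W_1}-\eta_{\pi W_{-1}}$. It has the parity required in Step~2,
because the sets $W_v$ include the twins. We have $v\eta\le\eta_{\pi W_v}\le1$
everywhere, and $v\eta=1$ on $\pi W_v$ by \eqref{eq:r}. Define
\[
 \Psi(v,w)=\frac{\E\big[\,|Aw|^s\,v\,\eta(\pi w)\big]}{\E|Aw|^s}.
\]
The denominator does not depend on $w$, and $\Psi=1$ on the atoms of $\nu$.

Fix $(v,w)$ and reweight the law of $A$ by $|Aw|^s/\E|Aw|^s$. This density has
$L_2$ norm at most two, so the event in \eqref{eq:good} now has probability at most
$1/2$. Outside that event, $\dist(\pi w,\pi W_v)/r\ge\dist(w,W_v)/\Delta$. Thus
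\eqref{eq:cusp} gives $1-\Psi\ge\rho^a/6-1/n$, and
\[
 \tfrac16D(\mu)-\frac{|\mu|}n\le\int(1-\Psi)\,d\mu
 =|\mu|-|\nu|-\int\Psi\,d(\mu-\nu).
\]
By \eqref{eq:test}, \eqref{eq:norm} and the Cauchy--Schwarz inequality, the last
integral is at most $C(kJ\,\E r^{-2a})^{1/2}\|h\|$ in absolute value. The theorem
follows from \eqref{eq:r}, since $4a/p\le\epsilon$.
\end{proof}

For threshold units, the same construction also controls how much weight lies near
each atom. We will need this for the greedy algorithm.

\begin{prop}\label{prop:transport}
Let $s=0$, and let $\mu,\nu$ be ensembles from $\setG_+$ of total weight one,
viewed as measures on $S^{d-1}$. If $\nu$ has $k$ atoms and gap $\Delta>0$, then
there is a coupling $\Xi$ of $\mu$ and $\nu$ such that
\[
 \int|w-w'|^{1/2}\,d\Xi(w,w')\le\Gamma_1\Big(\|f_\mu-f_\nu\|+\frac1n\Big),
 \qquad\text{where}\quad\Gamma_1^2=\frac{Ck^{1+\epsilon}\ln^2n}{\Delta}.
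\]
\end{prop}

\subsection{Adaptive Error Bounds}

For an ensemble $\nu$ with $k$ atoms and gap $\Delta>0$, define
\[
 \beta(\nu)=\frac{k^{1+\epsilon}\,d\,\ell^4}{\Delta^{2s+1}\,n}.
\]
Our main theorem compares every function in the hull with $f_\nu$. It does not
assume that the hull contains $f^*$.

\begin{thm}\label{thm:oracle}
Let $\setF$ be $\conv(\setG)$ or $\conv(\setG_+)$. Let $\nu$ be an ensemble from
the same class of units, with $|\nu|=1$ and positive gap. With probability at least
$1-\delta$, every $f\in\setF$ satisfies
\[
 R(f)\le R(f_\nu)+C\beta(\nu)+2\Big(R_n(f)-\inf_{f'\in\setF}R_n(f')\Big).
\]
For threshold units, the same holds for any loss such that $L(y,\cdot)$ is
Lipschitz and strongly convex on $[-1,1]$, uniformly in $y$. The constant $C$ then
depends on these two moduli instead of $B$.
\end{thm}

The second statement covers the log-loss. Since the learner does not use $\nu$, we
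are free to choose it to make the bound as small as possible. For ReLUs this gives
the inequality in the introduction, and in particular the following.

\begin{cor}\label{cor:relu}
Let $s=1$, and let $\hat f$ minimize $R_n$ over $\conv(\setG_+)$. For every $k$ and
every $f^*\in\conv_k(\setG_+)$, with probability at least $1-\delta$,
\[
 \|\hat f-f^*\|^2\le Ck^{1+\epsilon}d\,\ell^4/n.
\]
\end{cor}

A target may also be simple because it depends on few directions, even though it
has many units.

\begin{cor}\label{cor:latent}
Let $\setF$ and $\nu$ be as in Theorem~\ref{thm:oracle}, and let $f^*=f_\nu$.
Suppose that the directions of $\nu$, whatever their number, lie in a subspace of
dimension $d_0+1\ge2$. With probability at least $1-\delta$, a minimizer $\hat f$
of $R_n$ over $\setF$ satisfies
\[
 \|\hat f-f^*\|^2\le C'\Big(\frac{d\ell^4}n\Big)^{\frac{d_0+2s+1}{2d_0+2s+1}-\epsilon}
\]
whenever $n\ge d\ell^4$. Here $C'$ depends only on $\epsilon$, $B$, $d_0$ and
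$\Delta$.
\end{cor}

For ReLUs, the exponent is within $\epsilon$ of the minimax exponent of
\citet{parhi2023} for $d_0$ inputs. The next proposition shows that the factor $kd$
is necessary. It also shows that adaptation can fail without a gap, or for other
basis models of finite pseudodimension.

\begin{prop}\label{prop:lower}
Let $Y-f^*(X)$ be standard Gaussian and independent of $X$.

(a) Let $s=1$, let $X$ be Gaussian, and assume $k\le d/2$ and $n\ge k^2d$. For every
estimator $\hat f$, there is $f^*\in\conv_k(\setG_+)$ with
$\E\|\hat f-f^*\|^2\ge ckd/n$.

(b) Let $d=2$ and let $X$ be spherical. Suppose that either
$\setF=\conv(\setG_+)$ with $s=0$ and $f^*=1/2$, the average of two complementary
units, or $\setF=\conv\{\tanh(u^\top x):u\in\R^2\}$ and $f^*$ is a single $\tanh$
unit. Let $\hat f\in\setF$ minimize $R_n$ to within $1/n$. There is $c'>0$,
depending on $f^*$, such that $\|\hat f-f^*\|^2\ge c'n^{-2/3}/\ln n$ with
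probability at least $1/2$ for all large $n$.
\end{prop}

\section{Algorithms}\label{sec:algo}

We now consider two ways of constructing the ensemble. In both, the optimization
problems are assumed to be solved exactly. We bound the number of units and the
error, and make no claim about running time. Even selecting a single unit is hard
in the worst case \citep{bach2017}.

\subsection{Greedy Algorithms}

Theorem~\ref{thm:oracle} holds for all $f\in\setF$ at once. It therefore applies to
every iterate of the greedy methods in \citet{nguyen2020}, and shows that running
them for a long time does not destroy the adaptive rate. However, an optimization
error of order $1/t$ guarantees that rate only after about $n/(kd)$ steps. If the
new unit may take its weight from the old ones in any proportions, the number of
steps is governed by $k$ instead.

\medskip\noindent{\bf A corrective greedy algorithm}.
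Start from any $f_1=g_1\in\setG_+$. At step $t$, choose $g_{t+1}\in\setG_+$ and
\[
 f_{t+1}\in\conv\{g_1,\dots,g_t,g_{t+1}\}
\]
jointly to minimize $R_n(f_{t+1})$. The earlier units are kept fixed, and only
their weights are refitted.

\medskip\noindent{\bf Early stopping}.
Put $\tau=d\ell^2/n$. Return $f_T$, where $T$ is the first index with
$R_n(f_T)-R_n(f_{T+1})\le\tau$. This rule uses neither $k$ nor $\Delta$, and it
needs no validation set.

\begin{thm}\label{thm:greedy}
Let $s=0$. Let $\nu$ be an ensemble from $\setG_+$ with $|\nu|=1$, with $k\le n/d$
atoms and gap $\Delta>0$. With probability at least $1-\delta$,
\[
 \|f_T-f^*\|^2\le2\|f_\nu-f^*\|^2+C\beta(\nu)
 \qquad\text{and}\qquad
 T\le\frac{Ck^{1+\epsilon}\ell^3}{\Delta}+\frac{2\|f_\nu-f^*\|^2}{\tau}.
\]
\end{thm}

In particular, suppose that $f^*$ is a convex combination of $k$ threshold units
with gap bounded below. Then the algorithm returns at most $Ck^{1+\epsilon}\ell^3$
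units, and its squared error is at most $Ck^{1+\epsilon}d\ell^4/n$.

\subsection{A Non-greedy Algorithm}

Theorem~\ref{thm:oracle} requires the total weight of $\nu$ to match that of the
hull. A penalty removes this requirement. Consider a network
$f(x)=\sum_j\alpha_j\sigma_1(u_j^\top x)$ of any finite width larger than $n$, with
unconstrained $\alpha_j\in\R$ and $u_j\in\R^d$. Let $\hat f$ be a global minimizer
of
\begin{equation}\label{eq:decay}
 R_n(f)+\frac\lambda2\sum_j\big(\alpha_j^2+|u_j|^2\big).
\end{equation}

\begin{thm}\label{thm:decay}
Let $s=1$ and $f^*=f_\nu$, where $|\nu|\le1$ and $\nu$ has $k\le n/d$ atoms and gap
$\Delta>0$. There is $C_0$, depending only on $B$, such that for each
$\lambda\ge C_0\sqrt{d\ell^3/n}$, with probability at least $1-\delta$,
\[
 \|\hat f-f^*\|^2\le C\lambda^2k^{1+\epsilon}\Delta^{-3}\ln n.
\]
\end{thm}

The smallest permitted $\lambda$ does not depend on $k$ or $\Delta$, and it gives
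the bound $C\beta(\nu)$.

\section{Conclusion}\label{sec:conclude}

For threshold and ReLU units, learning from the convex hull is nearly as accurate
as learning with the right number of units, provided that these units do not
cancel. For thresholds, greedy learning with early stopping also finds an ensemble
of nearly that size. The proofs use the rotation invariance of the inputs and the
homogeneity of the units. They do not cover biases or general input distributions,
and Proposition~\ref{prop:lower} shows that finite pseudodimension alone is not
enough. We do not know whether the factor $k^\epsilon$ can be replaced by a power
of $\ln k$, or whether a version of Theorem~\ref{thm:greedy} holds for ReLUs.

\appendix
\section{Proofs}

Throughout, $\nu$ is a fixed ensemble with $|\nu|\le1$, $k$ atoms and gap
$\Delta>0$. We write $h=f_\mu-f_\nu$, $\xi=Y-f_\nu(X)$ and $\beta=\beta(\nu)$. Under
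both input laws, $u^\top X$ has bounded subgaussian norm for every unit vector $u$.
Hence $\xi$, and $h$ for $|\mu|\le1$, have subgaussian norm at most $C$. We
intersect a bounded number of events of probability $1-\delta$ without comment,
since dividing $\delta$ by a constant changes $\ell$ by at most a constant factor.

\begin{proof}[\bf Proof of Proposition~\ref{prop:transport}]
We use the notation from the proof of Theorem~\ref{thm:stable}. Let $\bar w$ be an
atom of $\nu$ nearest to $w$, and let $\bar\mu$ be the image of $\mu$ under
$w\mapsto\bar w$. Since $|w-\bar w|\le2\rho(1,w)$, transporting $\mu$ to $\bar\mu$
costs at most $2D(\mu)$.

The cost $|w-w'|^{1/2}$ is a metric. By Kantorovich duality, the optimal cost from
$\bar\mu$ to $\nu$ equals $\int\varphi\,d(\bar\mu-\nu)$ for some
$\varphi:W_1\to[-2,2]$ that is $\frac12$-H\"older with constant one. Extend
$\varphi$ to $W=W_1\cup-W_1$ as an odd function. Then $\varphi\circ\pi^{-1}$ is
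$\frac12$-H\"older on $\pi W$ with constant $4(K_1/\Delta)^{1/2}\le4r^{-1/2}$. Apply
McShane's extension, truncate, and take the odd part. This gives an odd extension
$F:\R^m\to[-2,2]$ with H\"older constant $4r^{-1/2}$.

Let $F_i$ be the convolution of $F$ with the radial kernel of radius $r_i$, and put
$F_{-1}=0$. With the cutoffs $\chi_i$ for $Z=\pi W$, define the odd function
\[
 \eta=\sum_{i=0}^J\chi_i\,(F_i-F_{i-1}).
\]
We have $|F_i-F|\le C2^{-i/2}$. The derivatives of $F_i-F_{i-1}$ of order
$0\le j\le q$ are at most $C2^{-i/2}r_i^{-j}$. Each summand therefore has $N$-norm at
most $C2^{-i/2}\sqrt k\,r_i^{-1/2}$, and so $N(\eta)\le CJ\sqrt{k/r}$.

Let $y'\in\pi W$. Only indices with $r_i<2|y-y'|$ contribute to $\eta(y)-F_J(y)$.
Summing over them, and using the bounds on $F_J-F$ and on the increments of $F$, we
get
\[
 |\eta(y)-F(y')|\le C\min\{1,|y-y'|/r\}^{1/2}+C/n.
\]
For $y=\pi w$ and $y'=\pi\bar w$, the minimum is at most
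$K(w,\bar w)(K_0+K_1)\rho(1,w)$. Now \eqref{eq:test} gives
\[
 \int\varphi\,d(\bar\mu-\nu)\le CJ\sqrt{k/r}\,H
 +C\int\big(K(w,\bar w)(K_0+K_1)\rho\big)^{1/2}d\mu+\frac Cn.
\]
The expectation of the right side over $A$ is at most
$Ck^{1/p}\big(J\sqrt{k/\Delta}\,\|h\|+D(\mu)\big)+C/n$. The proof of
Theorem~\ref{thm:stable} shows that $D(\mu)\le Ck^{1/p}\sqrt{kJ/\Delta}\,\|h\|+6/n$.
Adding the two transport costs proves the claim, since $4/p\le\epsilon$.
\end{proof}

The next lemma says that the fluctuations of the hull around $f_\nu$ are those of a
linear space of dimension $2kd$, plus a term proportional to the spread.

\begin{lem}\label{lem:dev}
Assume $kd\le n$ and $0<\gamma\le1$. For each $z=(x,y)$, let $\phi(z,\cdot)$ be
$1$-Lipschitz with $\phi(z,0)=0$. With probability at least $1-\delta$, all
ensembles with $|\mu|\le1$ satisfy
\[
 (\E-\E_n)\,\phi(z,h(x))\le\gamma\big(\|h\|^2+\|h\|_n^2\big)
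 +C\ell\sqrt{d/n}\,D(\mu)+\frac{Ckd\ell^2}{\gamma n},
\]
where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Let $\zeta\in\{-1,1\}^n$ consist of independent random signs, and let
$\langle\cdot,\cdot\rangle_n$ be the empirical inner product. Let $V\subset\R^n$ be
spanned by the restrictions to the sample of the functions
$(u^\top x)^s\,\I(w'^\top x\ge0)$, for $u\in\R^d$ and $w'\in W$. Then
$\dim V\le2kd$ and $f_\nu\in V$. Let $\Pi$ be the orthogonal projection onto $V$,
and let $\Pi^\perp$ be the projection onto its complement.

Let $b$ be any absolute constant. For $C$ large enough, the following hold together
with probability at least $1-e^{-b\ell}$:
\begin{align}
 \E_n\big|\sigma_0(w^\top x)-\sigma_0(w'^\top x)\big|&\le C(|w-w'|+d\ell/n)
 &&\text{for all unit }w,w',\label{eq:wedge}\\
 \textstyle\sum_{i\in I}(u^\top x_i)^2&\le C(d+|I|\ell)
 &&\text{for all unit }u\text{ and all }I,\label{eq:sub}\\
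 \|\Pi\zeta\|_n^2&\le Ckd\ell/n,\label{eq:par}\\
 |\langle\zeta,\Pi^\perp g_\theta\rangle_n|&\le
 C\sqrt{d\ell/n}\,\|\Pi^\perp g_\theta\|_n+Cd\ell/n
 &&\text{for all }\theta.\label{eq:perp}
\end{align}
For \eqref{eq:wedge}, the disagreement sets have VC-dimension $O(d)$ and probability
at most $|w-w'|$, so the relative deviation bound applies
\citep[Theorem~5.1]{boucheron2005}. For \eqref{eq:sub}, use the operator norm bound
for matrices with independent isotropic subgaussian rows
\citep[Theorem~4.6.1]{vershynin2018}, and a union bound over the at most $n^j$ index
sets of each size $j$. For \eqref{eq:par}, condition on the sample and apply
Hoeffding's inequality to an orthonormal basis of $V$. For \eqref{eq:perp}, apply it
to the projections of a $(1/n)$-net of $\setG$ in $\|\cdot\|_n$. There is such a net
of cardinality $e^{Cd\ell}$. If $s=0$, this follows from Sauer's lemma. If $s=1$, it
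follows from \eqref{eq:sub}, which makes $w\mapsto g_{(v,w)}$ Lipschitz with constant
$C\sqrt\ell$.

Assume that these four bounds hold. For $\theta=(v,w)$, let $w'$ be a nearest point of
$W$, and put $t=|w-w'|\le2\rho(\theta)$. The remainder
\begin{equation}\label{eq:rem}
 g_\theta(x)-v\,(w^\top x)^s\,\I(w'^\top x\ge0)
\end{equation}
vanishes unless $w$ and $w'$ disagree at $x$, and in that case
$|w^\top x|\le|(w-w')^\top x|$. By \eqref{eq:wedge} and \eqref{eq:sub},
$\|\Pi^\perp g_\theta\|_n^2\le C\ell\,t^{2s}(t+d\ell/n)$. Hence \eqref{eq:perp} gives
\[
 |\langle\zeta,\Pi^\perp g_\theta\rangle_n|\le\lambda'\rho(\theta)^a+Cd\ell^2/n,
 \qquad\lambda'=C\ell\sqrt{d/n}.
\]
On the sample, $h=\Pi h+\int\Pi^\perp g_\theta\,d\mu$. Moreover,
$\langle\zeta,\Pi h\rangle_n-\gamma\|h\|_n^2\le\|\Pi\zeta\|_n^2/(4\gamma)$. Therefore
\[
 Z_1:=\sup_{|\mu|\le1}\big\{\langle\zeta,h\rangle_n-\gamma\|h\|_n^2-\lambda'D(\mu)\big\}
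 \le z_0:=\frac{Ckd\ell^2}{\gamma n}.
\]
On every outcome, $Z_1\le2+2(\E_n|x|^2)^{1/2}$, and this bound has second moment at
most $Cd$. Taking $b$ large, we conclude that
$\E(2Z_1-2z_0)_+\le C\sqrt d\,e^{-b\ell/2}\le\delta/n$.

Now let
\[
 Z_2=\sup_{|\mu|\le1}\big\{(\E-\E_n)\phi(z,h(x))
 -\gamma(\|h\|^2+\|h\|_n^2)-2\lambda'D(\mu)\big\},
\]
and let $G$ be convex and nondecreasing. By Jensen's inequality, $\E G(Z_2)$ does not
decrease when both population averages are replaced by averages over a second
sample. Exchanging the $i$th points of the two samples leaves the quadratic terms
unchanged, so we may insert the signs $\zeta_i$. Splitting the supremum into two and
using convexity gives
\[
 \E G(Z_2)\le\E G\Big(2\sup_{|\mu|\le1}\big\{\langle\zeta,\phi(\cdot,h)\rangle_n
 -\gamma\|h\|_n^2-\lambda'D(\mu)\big\}\Big)\le\E G(2Z_1).
\]
The last step applies the following contraction inequality to one coordinate at a
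time. If $\phi$ is $1$-Lipschitz with $\phi(0)=0$, and the suprema run over any set
of pairs $(t_1,t_2)$ with $t_1$ bounded above and $t_2$ bounded, then
$\E G(\sup\{t_1+\zeta_1\phi(t_2)\})\le\E G(\sup\{t_1+\zeta_1t_2\})$
\citep[proof of Theorem~4.12]{ledoux1991}. Taking $G(t)=(t-2z_0)_+$, Markov's
inequality gives $\Pr(Z_2>2z_0+1/n)\le\delta$.
\end{proof}

\begin{lem}\label{lem:mid}
Assume $kd\le n$, and let the loss be as in Theorem~\ref{thm:oracle}. With
probability at least $1-\delta$, all ensembles with $|\mu|\le1$ satisfy
\[
 R(f_\mu)-R(f_\nu)\le2\big(R_n(f_\mu)-R_n(\bar f)\big)-c\|h\|^2
 +\lambda_0D(\mu)+\frac{Ckd\ell^3}n,
\]
where $\bar f=(f_\mu+f_\nu)/2$ and $\lambda_0=C\sqrt{d\ell^3/n}$. The constants do
not depend on $\epsilon$.
\end{lem}

\begin{proof}
Write $L_f=L(y,f(x))$, and put $U=L_{f_\mu}-L_{\bar f}$ and
$S=L_{f_\mu}+L_{f_\nu}-2L_{\bar f}$. Then $L_{f_\mu}-L_{f_\nu}=2U-S$, so
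\begin{equation}\label{eq:split}
 R(f_\mu)-R(f_\nu)=2\E_nU+(\E-\E_n)(2U-S/2)-\tfrac12(\E+\E_n)S.
\end{equation}
For the quadratic loss, $S=h^2/2$ and $2U-S/2=\frac54h^2-2\xi h$. Let $M=C\sqrt\ell$
and
\[
 \phi(z,u)=\tfrac54\min\{u^2,M^2\}-2\xi\,\I(|\xi|\le M)\,u.
\]
The subgaussian tails give $\E(2U-S/2)\le\E\phi(z,h)+1/n$. With probability at least
$1-\delta$, all $|\xi_i|\le M$, and then $\E_n(2U-S/2)\ge\E_n\phi(z,h)$. The function
$\phi(z,\cdot)$ is $5M$-Lipschitz. Apply Lemma~\ref{lem:dev} to $\phi/(5M)$ with
$\gamma=1/(40M)$. The middle term of \eqref{eq:split} is then at most
$\frac18(\|h\|^2+\|h\|_n^2)+\lambda_0D(\mu)+Ckd\ell^3/n$, which proves the claim with
$c=1/8$.

For threshold units, all predictions lie in $[-1,1]$. Strong convexity gives
$S\ge ch^2$. Also, $2U-S/2$ is a $C$-Lipschitz function of $h(x)$ that vanishes at
zero, and it extends to such a function on $\R$. Lemma~\ref{lem:dev} applies directly,
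with $\gamma$ a small constant.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:oracle}]
Since $R(f)-R(f_\nu)\le C$ on $\setF$, we may assume $kd\le n$. Write $f=f_\mu$ with
$|\mu|=1$. Theorem~\ref{thm:stable} gives $D(\mu)\le6\Gamma\|h\|+6/n$. As
$\lambda_0^2\Gamma^2\le C\beta$, for any constant $c\in(0,1]$ we have
\begin{equation}\label{eq:absorb}
 \lambda_0D(\mu)\le c\|h\|^2+C\beta/c.
\end{equation}
Substitute this in Lemma~\ref{lem:mid}, and note that $\bar f\in\setF$.
Corollary~\ref{cor:relu} is the case $f_\nu=f^*$ and $\Delta=1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:latent}]
We use stratified sampling, following \citet{makovoz1996} and \citet{siegel2024}. For
an integer $N\ge1$, write $\nu$ as a sum of at most $C'N$ ensembles $\nu_i$, splitting
atoms if necessary. We can arrange that each $\nu_i$ has one sign, weight at most
$1/N$, and directions of diameter at most $C'N^{-1/d_0}$.

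Consider the ensembles on the support of $\nu_i$ that have the same total weight and
the same first moment $\int w\,d\nu_i$. They form a polytope whose vertices have at
most $d_0+2$ atoms. Independently for each $i$, choose a random vertex $\nu_i'$ with
mean $\nu_i$. Fix a direction $w'$ of $\nu_i$. Because the moments agree,
$f_{\nu_i'}-f_{\nu_i}$ is the integral of the remainder \eqref{eq:rem} against
$\nu_i'-\nu_i$. Polar coordinates in the plane of $w$ and $w'$ show that this
remainder has norm at most $C|w-w'|^a$. Adding the variances, we find an outcome
$\nu'=\sum_i\nu_i'$ with
\[
 \|f_{\nu'}-f_\nu\|^2\le C'N^{-1-2a/d_0}.
\]
It has weight one, at most $C'N$ atoms, and gap at least $\Delta$. Apply
Theorem~\ref{thm:oracle} to $\nu'$, with
$N=\lceil(n/(d\ell^4))^{d_0/(2d_0+2a)}\rceil$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
(a) Put $d'=d-k$ and $t=k/(2\sqrt n)$, so that $t^2d'\le1/4$. For
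$\omega\in\{-1,1\}^{k\times d'}$ with rows $\omega_j$, let
\[
 w_j=\big(\sqrt{1-t^2d'}\,e_j,\ t\omega_j\big)\in\R^k\times\R^{d'},\qquad
 f_\omega(x)=\frac1k\sum_{j=1}^k\sigma_1(w_j^\top x),
\]
where $e_j$ is the $j$th coordinate vector. Flipping one entry of $\omega$ moves
$f_\omega$ by at most $2t/k=n^{-1/2}$ in norm. The two laws of the sample then have
Kullback--Leibler divergence at most $1/2$.

The products $X^{(j)}X^{(k+l)}$ of coordinates of $X$, for $j\le k$ and $l\le d'$,
are orthonormal. Gaussian integration by parts gives
\[
 \E\,f_\omega(X)X^{(j)}X^{(k+l)}=\frac{t\sqrt{1-t^2d'}}{k\sqrt{2\pi}}\,\omega_{jl},
\]
which has absolute value at least $1/(6\sqrt n)$. Let $\omega$ be uniformly random.
By Pinsker's inequality, the corresponding coefficient of $\hat f$ fails to have the
sign $\omega_{jl}$ with probability at least $1/4$. Bessel's inequality now gives an
average risk of at least $kd'/(144n)$.

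(b) View all functions as functions on the circle. An odd step function of total
variation at most $4$ is, away from its jumps, a convex combination of functions
$\sign(w^\top x)$. These are pointwise limits of $\tanh$ units, and a single $\tanh$
unit is odd with variation less than $4$. In both cases there is therefore $b>0$ with
the following property. For every odd step function $h$ with variation at most $8b$
and no jump at a sample point, $f^*+h$ is a limit of members of $\setF$ on the sample.
We may take $b\le1/2$.

Write $\xi=Y-f^*(X)$. Divide the circle into $\lceil n^{1/3}\rceil$ antipodal pairs of
equal arcs. Let $h$ be odd and equal to $\pm bn^{-1/3}$ on each arc, with the signs
chosen to maximize $\E_n\xi h$. Its variation is at most $8b$. By the law of large
numbers, $n^{2/3}\E_n\xi h\to b\sqrt{2/\pi}$ in probability. With probability tending
to one, $R_n(f^*+h)-R_n(f^*)\le-\frac b2n^{-2/3}$, and so $\hat h=\hat f-f^*$ satisfies
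\begin{equation}\label{eq:corr}
 \E_n\xi\hat h\ge\tfrac b5\,n^{-2/3}.
\end{equation}

Next divide the circle into $N=\lceil C_1n^{1/3}\ln n\rceil$ equal arcs, and let
$\bar h$ be the average of $\hat h$ on each arc. Markov's inequality in the
$N$-dimensional space of step functions gives
$\E_n\xi\bar h\le2\sqrt{N/n}\,\|\hat h\|$ with probability at least $3/4$. With
probability tending to one, all partial sums of the $\xi_i$ along each arc are at most
$C\sqrt{(n/N)\ln n}$ in absolute value. Since $\hat h$ has variation at most $8$,
summation by parts on each arc gives
$\E_n\xi(\hat h-\bar h)\le C\sqrt{\ln n/(nN)}$. For $C_1$ large, this is at most half
of the right side of \eqref{eq:corr}. Hence
$2\sqrt{N/n}\,\|\hat h\|\ge\frac b{10}n^{-2/3}$, which is the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:greedy}]
Here $|h|\le1$. Let $M=C\sqrt\ell$ as in Lemma~\ref{lem:mid}. Apply
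Lemma~\ref{lem:dev} to $\pm\frac12\min\{u^2,1\}$ and to $\pm\xi\,\I(|\xi|\le M)u/M$,
with $\gamma$ a small constant multiple of $1/M$. Bound the spread by
\eqref{eq:absorb}, use $\|h\|_n^2\le\|h\|^2+|(\E-\E_n)h^2|$, and rearrange. With
probability at least $1-\delta$, we obtain
\begin{equation}\label{eq:iso}
 |(\E-\E_n)h^2|+2|(\E-\E_n)\xi h|\le\tfrac18\|h\|^2+C\beta
\end{equation}
for all $f_\mu\in\conv(\setG_+)$. In particular $\|h\|^2\le2\|h\|_n^2+C\beta$. We may
also assume that \eqref{eq:wedge} holds and that all $|\xi_i|\le M$.

\emph{One step.}
Let $E_t=R_n(f_t)-R_n(f_\nu)$, and suppose that $E_t\ge\beta$. Write $f_t=f_\mu$, with
$\mu$ supported on the units chosen so far, and put $Q=E_t+\|h\|_n^2$. Let $\Xi$ be
the coupling from Proposition~\ref{prop:transport}. For each atom $w_j$ of $\nu$, define
\[
 h_j=\sum_w\Xi(w,w_j)\big(g_{(1,w)}-g_{(1,w_j)}\big).
\]
Then $h=\sum_jh_j$. For $\alpha\in[0,1]$, the function $f_t-\alpha h_j$ moves weight
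from the current units to one new unit, so it is a candidate for $f_{t+1}$. Put
$S=\sum_j\|h_j\|_n$. By \eqref{eq:wedge}, Proposition~\ref{prop:transport} and
\eqref{eq:iso},
\[
 S\le C\Gamma_1(\|h\|+1/n)+C\sqrt{d\ell/n}\le C\Gamma_1\sqrt Q.
\]
Let $b_j=2\langle f_t-y,h_j\rangle_n$. Expanding $R_n(f_\nu)=R_n(f_t-h)$ shows that
$\sum_jb_j=Q>0$. Thus $S>0$, and some $j$ satisfies
\[
 b_j\ge\frac Q{2k}+\frac{Q\|h_j\|_n}{2S},
\]
because the right sides sum to $Q$. For this $j$,
\begin{equation}\label{eq:gain}
 E_t-E_{t+1}\ge\max_{0\le\alpha\le1}\big(\alpha b_j-\alpha^2\|h_j\|_n^2\big)
 \ge\min\Big\{\frac Q{4k},\frac{Q^2}{16S^2}\Big\}\ge\frac{E_t}{C\Gamma_1^2}.
\end{equation}

\emph{The error.}
At the stopping time, either $E_T<\beta$, or \eqref{eq:gain} gives
$E_T\le C\Gamma_1^2\tau\le C\beta$. Put $A_t=\|f_t-f^*\|^2$ and $A_0=\|f_\nu-f^*\|^2$.
For $h=f_t-f_\nu$, we have $A_t-A_0=E_t+(\E-\E_n)(h^2-2\xi h)$ and
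$\|h\|^2\le2(A_t+A_0)$. By \eqref{eq:iso},
\begin{equation}\label{eq:two}
 |A_t-A_0-E_t|\le\tfrac14(A_t+A_0)+C\beta\qquad\text{for all }t\ge1.
\end{equation}
Taking $t=T$ gives $A_T\le\frac53A_0+C\beta$.

\emph{The size.}
We have $E_1\le C\ell$ and $\beta\ge1/n$. By \eqref{eq:gain}, $E_t$ falls below $\beta$
within $C\Gamma_1^2\ell$ steps, unless the algorithm has already stopped. Each further
step before $T$ lowers $E_t$ by more than $\tau$, while \eqref{eq:two} gives
$E_t\ge-\frac54A_0-C\beta$. Hence
$T\le C\Gamma_1^2\ell+(C\beta+\frac54A_0)/\tau$. Finally,
$\beta/\tau=k^{1+\epsilon}\ell^2/\Delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:decay}]
We first recall the standard reduction to a penalty on the total weight
\citep{neyshabur2015}. A network defines an ensemble with weights $|\alpha_j||u_j|$.
Its total weight is at most $\frac12\sum_j(\alpha_j^2+|u_j|^2)$, with equality after
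each neuron is rescaled. By Carath\'eodory's theorem, any ensemble can be replaced by
one with at most $n+1$ atoms, without changing its total weight or its values on the
sample. So a minimizer of \eqref{eq:decay} equals $f_\mu$ for some $\mu$ that minimizes
$R_n(f_\mu)+\lambda|\mu|$ over all ensembles. Dividing $Y$, the ensembles and $\lambda$
by three, we may assume $|\nu|\le1/3$.

Each $\xi g_\theta$ has mean zero and subexponential norm at most $C$. Apply
Bernstein's inequality on a $(1/n)$-net of the sphere. Extend the bound to all $\theta$
using \eqref{eq:sub} and $\max_i|\xi_i|\le C\sqrt\ell$. With probability at least
$1-\delta$,
\[
 \sup_\theta|\E_n\xi g_\theta|\le C\big(\sqrt{d\ell/n}+d\ell/n\big)\le\lambda/4,
\]
because $d\le n$ and $C_0$ is large. Comparing $\mu$ with $\nu$ gives
\[
 \lambda|\mu|\le\lambda|\nu|+2\E_n\xi h\le\lambda|\nu|+\tfrac\lambda2(|\mu|+|\nu|),
\]
so $|\mu|\le3|\nu|\le1$. Comparing $\mu$ with $(\mu+\nu)/2$, and then applying
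Theorem~\ref{thm:stable}, gives
\[
 2\big(R_n(f_\mu)-R_n(\bar f)\big)\le\lambda(|\nu|-|\mu|)
 \le\lambda\big(\Gamma\|h\|+1/n-D(\mu)/6\big).
\]
Choose $C_0$ so that $\lambda\ge6\lambda_0$. The spread then cancels in
Lemma~\ref{lem:mid}, which leaves
\[
 \|h\|^2=R(f_\mu)-R(f_\nu)\le\lambda\Gamma\|h\|+\lambda/n+Ckd\ell^3/n.
\]
The last two terms are at most $C\lambda^2\Gamma^2$, and so
$\|h\|^2\le C\lambda^2\Gamma^2$.
\end{proof}

\end{document}
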